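# A Short Proof of the Decoding Theorem for Threshold Functions on the Integer Points of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fix $n$, and let a polytope in $\mathbb R^n$ be given by $m$ linear inequalities with integer coefficients of absolute value at most $\alpha\ge2$. Shevchenko and Zolotykh proved that a threshold function on its integer points can be decoded with $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ questions about its values, in time polynomial in $m$ and $\log\alpha$. We give a short proof. The integer points are covered once by sets that we call chains, and each hypothesis is tested on at most two points of each chain. No convex hull of integer points is constructed or estimated. Apart from elementary facts about polytopes, the only result used without proof is Lenstra's theorem on integer programming in fixed dimension.

## 1. INTRODUCTION

Suppose that objects are described by $n$ integer features, that the admissible feature vectors are the integer points of a known polytope, and that an unknown hyperplane splits them into two classes. We may ask for the class of any admissible object. The decoding problem is to find a separating hyperplane with few questions and little computation.

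The problem was first studied on the cube $\{0,\dots,k-1\}^n$, where $O(\log^n k)$ questions suffice for fixed $n$; see [1–3] and the references there. Shevchenko and Zolotykh [1] treated an arbitrary polytope given by $m$ inequalities with integer coefficients bounded by $\alpha$. For fixed $n$ they obtained a polynomial-time algorithm that asks $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ questions.

Their algorithm tests a hypothetical hyperplane at the vertices of the convex hulls of the integer points on its two sides. After a failed test it cuts the set of remaining hypotheses through its centroid. The analysis needs Chirkov's bound on the number of these vertices, an algorithm that lists them, Grünbaum's inequality, a procedure for computing centroids, and estimates for the weights of a threshold function.

We prove the same theorem without these five ingredients. We keep the scheme of testing and cutting, which comes from [1] and from Maass and Turán [4] (see also [2, 3]), and change both of its steps. Before any question is asked, we cover the integer points by *chains*: sets in which the reflection of a lower point in a higher one stays in the polytope. A hypothesis then needs testing on only two explicitly described points of each chain (Lemma 3). The next hypothesis is the mean of $n+2$ vertices of the polytope of remaining hypotheses, and one homothety shows that this choice is good enough (Lemma 4).

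Several ideas are borrowed. The reflection $2x-y$ and the subdivision by powers of two are due to Shevchenko [5] and to Hayes and Larman [6]; see also [7]. The closest earlier work is that of Chirkov and Zolotykh [8]. They combine these ideas with a triangulation to count the integer points that are not midpoints of others, and they use the reflection to bound teaching sets on the cube. Lemma 2 is a variant of their cover. Lemma 1 is a standard triangulation (compare [8, Lemma 1]), counted by Seidel's argument [9]. The inclusion behind Lemma 4 is a known property of largest simplices; see, for example, [10]. The step we have not found in earlier work is the rule of Lemma 3, which selects a test set for every hypothesis from a single cover.

## 2. DEFINITIONS AND NOTATION

The dimension $n\ge1$ is fixed, and the constants in $O(\cdot)$ depend only on $n$. Let
$$P=\{x\in\mathbb R^n : A_ix\le b_i,\ i=1,\dots,m\}$$
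be bounded, where the $b_i$ and the entries of the rows $A_i$ are integers of absolute value at most $\alpha\ge2$. Put $M=P\cap\mathbb Z^n$. *Polynomial time* means a number of bit operations polynomial in $m$ and $\log\alpha$.

We identify a vector $a=(a_0,\dots,a_n)$ with the affine function $a(x)=a_1x_1+\dots+a_nx_n-a_0$. A function $f\colon M\to\{0,1\}$ is a *threshold function* if, for some real vector $a$, its zeros are exactly the points of $M$ with $a(x)\le0$. To *decode* $f$ is to find such an $a$, using an oracle that returns $f(x)$ for any requested $x\in M$.

An affine function $g$ *agrees* with $f$ at $x$ if either $g(x)>0$ and $f(x)=1$, or $g(x)<0$ and $f(x)=0$. It *represents* $f$ if it agrees with $f$ on all of $M$. Since $M$ is finite, every threshold function has a representative: increase $a_0$ slightly.

A rational number is *small* if its numerator and denominator are bounded in absolute value by $\alpha^{O(1)}$. A vector is small if its entries are. A bounded number of arithmetic operations preserves smallness. Thus, by Cramer's rule, a polytope of dimension at most $n+1$ given by inequalities with small coefficients has small vertices. In particular, the points of $M$ are small.

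We use the following result.

**Lenstra's theorem** ([11]; see [12, Section 18.4]). *For fixed $n$ there is an algorithm, polynomial in the length of its input, that minimizes a rational linear function over the integer points of a polytope in $\mathbb R^n$ given by rational inequalities, or reports that there are no such points.*

Some result of this kind is unavoidable, because a decoding algorithm must find a point of $M$ to ask its first question. We apply the theorem first to check that $M\ne\varnothing$; otherwise there is nothing to decode.

## 3. AUXILIARY RESULTS

**Lemma 1.** *In polynomial time one can find $O(m^{\lfloor n/2\rfloor})$ simplices of dimension $n$, with small vertices, such that the set of integer points of their union is $M$.*

*Proof.* Delete repeated inequalities and those with $A_i=0$. Then $m\le(2\alpha+1)^{n+1}$, so $m$ is small. For $i=1,\dots,m$ in turn, add to $b_i$ a multiple of $1/(m^n+2)$ lying in $(0,1)$. Choose it so that the $i$th hyperplane contains no nonempty intersection of at most $n$ earlier ones. This is possible because there are at most $m^n$ such intersections, and each excludes at most one value. The resulting polytope $P'$ is $n$-dimensional and has the same integer points as $P$. It is simple, since hyperplanes with a common point now have independent normals.

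Take a linear function with distinct values at the vertices of $P'$. At each vertex, either $\lceil n/2\rceil$ edges ascend or $\lceil n/2\rceil$ edges descend. The vertex is therefore the lowest or the highest point of a face of dimension $\lceil n/2\rceil$. Such a face is determined by $\lfloor n/2\rfloor$ hyperplanes, so $P'$ has at most $2m^{\lfloor n/2\rfloor}$ vertices.

Choose a vertex $v(F)$ in each face $F$. For each sequence of faces $F_0\subset\dots\subset F_n=P'$ with $\dim F_k=k$ and $v(F_k)\notin F_{k-1}$ for $k\ge1$, take the simplex with vertices $v(F_0),\dots,v(F_n)$. Every point of a face $F$ of positive dimension lies on a segment from $v(F)$ to a facet of $F$ that misses $v(F)$. By induction on the dimension, the simplices cover $P'$. At most $n!$ sequences start at each vertex, and all of them can be listed by examining the $n$-tuples of hyperplanes. ∎

A set $C\subseteq M$ together with an affine function $s$, its *height*, is called a *chain* if
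$$x,y\in C,\quad s(y)\le s(x)\quad\Longrightarrow\quad 2x-y\in M. \tag{1}$$

**Lemma 2.** *In polynomial time one can cover $M$ by $O(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ chains. Each is given as the set of integer points of a polytope, and its inequalities and height have small coefficients.*

*Proof.* Let $S$ be a simplex from Lemma 1. Multiply its barycentric coordinates by a small positive integer $D$ to obtain affine functions $s_0,\dots,s_n$ with small integer coefficients. Then $s_0+\dots+s_n=D$, and $S$ is the set where all $s_i\ge0$.

Split the nonnegative integers into the blocks $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$. No number in a block exceeds twice another number in that block. Choose two distinct indices $j,k$. For each $i\ne j$ choose a block $B_i$ meeting $[0,D]$, with the extra condition that $B_k$ meets $[D/(n+1),D]$. Put
$$C=\{x\in\mathbb Z^n : s_j(x)\ge0,\ \ s_i(x)\in B_i\text{ for all } i\ne j\},$$
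with height $s_j$.

If $x,y\in C$ and $s_j(y)\le s_j(x)$, then $s_i(y)\le2s_i(x)$ for every $i$. Hence $2x-y\in S\cap\mathbb Z^n\subseteq M$, and $C$ is a chain. These chains cover $S\cap\mathbb Z^n$, because at every point some $s_k$ is at least $D/(n+1)$. There are $O(1)$ choices for $j$, $k$ and $B_k$, and $O(\log\alpha)$ choices for each of the other $n-1$ blocks. ∎

## 4. THE ALGORITHM

Fix the chains of Lemma 2. Let $h$ be an affine function with integer coefficients and no zeros on $M$. It splits each chain $C$ into the part $C^+$ where $h>0$ and the part $C^-$ where $h<0$. In each nonempty part we select one *test point* as follows.

> Let $\delta$ be the least value of $|h|$ on this part. Among the points of the part with $|h|\le2\delta$, take one of least height.

Let $T(h)$ be the set of all test points. Each of them is found by two applications of Lenstra's theorem, and
$$|T(h)|=O(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha). \tag{2}$$

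The algorithm maintains a polytope $Q\subset\mathbb R^{n+1}$ of coefficient vectors. Initially $Q=[-1,1]^{n+1}$. One round consists of three steps.

**Step 1.** Find $n+2$ vertices of $Q$ that span a simplex of largest volume, and let $c$ be their mean. Let $N$ be the least common denominator of the entries of $c$, and put $h(x)=2Nc(x)-1$. At an integer point $h$ is odd, and it is positive exactly when $c$ is positive.

**Step 2.** Find $T(h)$ and ask for the values of $f$ on it. If $h$ agrees with $f$ on $T(h)$, output $h$ and stop.

**Step 3.** Otherwise choose one point $x\in T(h)$ where $h$ does not agree with $f$. Add to the description of $Q$ the following inequality in $a$: $a(x)\ge0$ if $f(x)=1$, or $a(x)\le0$ if $f(x)=0$.

The next lemma shows that the output is correct.

**Lemma 3.** *Let $h$ be an affine function with integer coefficients and no zeros on $M$. If $h$ agrees with a threshold function $f$ on $T(h)$, then $h$ represents $f$.*

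*Proof.* Let $g$ represent $f$, and let $r$ be the minimum of $g/h$ on $M$. We must show that $r>0$. Since $g/h>0$ on $T(h)$, it suffices to find a zero of $u=g-rh$ in $T(h)$. By the choice of $r$, the function $u$ has a zero $x\in M$, and
$$u(z)h(z)\ge0\qquad\text{for all } z\in M. \tag{3}$$
Let $C$ be a chain containing $x$, with height $s$. The two signs are symmetric, so assume $x\in C^+$.

For any zero $x\in C^+$ of $u$ and any $y\in C^+$,
$$s(y)\le s(x),\quad h(y)\le2h(x)\quad\Longrightarrow\quad u(y)=0. \tag{4}$$
Indeed, $z=2x-y$ lies in $M$ by (1), and $h(z)\ge0$, so $h(z)>0$. By (3), both $u(y)$ and $u(z)$ are nonnegative, and their sum is $2u(x)=0$.

Let $p$ minimize $h$ on $C^+$, and put $\delta=h(p)$. If $h(x)>2\delta$, then $p$ is also a zero of $u$. For $s(p)\le s(x)$ this follows from (4). For $s(p)>s(x)$, the point $z=2p-x$ lies in $M$ and has $h(z)<0$, so (3) gives $0\ge u(z)=2u(p)\ge0$. Replacing $x$ by $p$ if necessary, we may therefore assume $h(x)\le2\delta$.

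The test point $t$ of $C^+$ now satisfies $s(t)\le s(x)$ and $h(t)\le2\delta\le2h(x)$. By (4), $u(t)=0$. ∎

To count the rounds we need one geometric fact.

**Lemma 4.** *Let $Q\subset\mathbb R^d$ be a $d$-dimensional polytope, and let $c$ be the mean of $d+1$ of its vertices that span a simplex of largest volume. If $H$ is a closed half-space with $c$ on its boundary, then*
$$\operatorname{vol}(Q\cap H)\le\frac{\operatorname{vol}Q}{1+d^{-d}}.$$

*Proof.* Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of the simplex. Replacing its $i$th vertex by a vertex $a$ of $Q$ multiplies its volume by $|\lambda_i(a)|$. Hence $\lambda_i\le1$ at the vertices of $Q$, and so on all of $Q$. The homothety $\varphi(a)=c-(a-c)/d$ satisfies
$$\lambda_i(\varphi(a))=\frac{1-\lambda_i(a)}{d}\ge0\qquad(a\in Q),$$
so it maps $Q$ into the simplex. Thus $\varphi(Q\cap H)$ lies in $Q$, on the other side of the boundary of $H$, and has volume $d^{-d}\operatorname{vol}(Q\cap H)$. ∎

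Put $d=n+1$. A representative of $f$, scaled to lie inside the initial cube, satisfies every inequality of $Q$ strictly. So $Q$ is always $d$-dimensional. Its inequalities come from the cube and from points of $M$, so its vertices are small, with a bound that does not depend on the round. The volume of the simplex in Step 1 is therefore a positive small number, and
$$\operatorname{vol}Q\ge\alpha^{-O(1)} \tag{5}$$
in every round.

In Step 3, either $f(x)=1$ and $c(x)\le0$, or $f(x)=0$ and $c(x)>0$. The new polytope lies in the half-space $\{a:a(x)\ge c(x)\}$ in the first case, and in $\{a:a(x)\le c(x)\}$ in the second. By Lemma 4, each round that does not stop divides the volume of $Q$ by at least the constant $1+d^{-d}$. The initial volume is $2^d$, so (5) allows only $O(\log\alpha)$ rounds. By (2), the total number of questions is $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$.

Finally, $Q$ is always described by $O(\log\alpha)$ inequalities. Exhaustive search therefore performs Step 1 in polynomial time, and $h$ has small coefficients. Step 2 takes at most four applications of Lenstra's theorem per chain, each on input of polynomial length. This completes the proof of the theorem of [1].

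**Theorem 1.** *Fix $n\ge1$. There is a deterministic algorithm that, given a polytope $P\subset\mathbb R^n$ defined by $m$ linear inequalities with integer coefficients of absolute value at most $\alpha\ge2$, decodes any threshold function on $P\cap\mathbb Z^n$. It makes $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ calls to the oracle and runs in time polynomial in $m$ and $\log\alpha$.*
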